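# Multiclass Linear Classification in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the time needed to train $\ell_1$-regularized multiclass linear classifiers with the hinge or the softmax loss. Suppose that the features are bounded, that each example has at most $s$ nonzero features, and that the weights have norm at most $R$. We find an $\varepsilon$-optimal classifier in $\widetilde O(sR^2/\varepsilon^2)$ arithmetic operations. The sample size, the dimension and the number of classes enter only through logarithms. This is the cost of stochastic mirror descent with two classes, and it is optimal in terms of $s$ and $R/\varepsilon$. The method has two parts: (i) a primal-dual algorithm in which each class updates its own reference point, and (ii) a recursion that uses dual solutions to shrink the sample as the accuracy improves. For $\ell_p$-regularization with $1<p\le2$, including ridge, it takes $\widetilde O(s^{2-p}(R/\varepsilon)^{2p})$ additional operations. Lowering the exponent $2p$ would give a truly subquadratic algorithm for Hitting Set.

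## 1 Introduction

We are given examples $(x_i,y_i)\in\mathbb R^d\times[k]$, $i\in[n]$. Fix $p\in[1,2]$ and let $q$ be its conjugate exponent. We assume that every $x_i$ has at most $s\le d$ nonzero entries and that $\|x_i\|_q\le1$. The training problem is

$$
\min_{U\in\mathbb R^{d\times k},\ \|U\|_p\le R}\ F(U):=\frac1n\sum_{i=1}^n\ell(U^\top x_i,y_i)+\lambda\|U\|_p^p, \tag{1}
$$

where $\lambda\ge0$ and matrix norms are entrywise. The loss of a score vector $\theta\in\mathbb R^k$ is

$$
\ell(\theta,y)=\max_{v\in\Delta_k}\big\{\langle v-e_y,\theta\rangle+f_y(v)\big\},\qquad f_y(v)=\kappa(1-v_y)+\tau H(v). \tag{2}
$$

Here $\Delta_k$ is the probability simplex, $H$ is the Shannon entropy, and $\kappa,\tau\ge0$. The two main cases are:

- the multiclass *hinge loss*, for which $(\kappa,\tau)=(1,0)$;
- the *softmax loss*, for which $(\kappa,\tau)=(0,1)$.

For a target accuracy $\varepsilon\le R$, put

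$$m:=R^2/\varepsilon^2 .$$

We write $\widetilde O$ to hide factors polylogarithmic in $n,d,k,m$. A random sample of $\widetilde O(m)$ examples suffices for accuracy $\varepsilon$, however large $k$ is (Lei et al., 2019). Reading this sample takes $\widetilde O(sm)$ operations. With two classes, stochastic mirror descent needs no more. With $k$ classes it computes $k$ scores per example and needs $\widetilde O(skm)$.

Babichev, Ostrovskii and Bach (2019) avoided the product $sk$ for the hinge loss with $p=1$. Their algorithm makes $\widetilde O(m)$ iterations of cost $O(n+d+k)$, and they asked whether the softmax loss also admits a sublinear method. At statistical accuracy, where $n\approx m$, their running time is still quadratic in the sample size. This leaves the basic question: *can a multiclass classifier be trained in the time it takes to read the sample?* There are two obstacles.

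(a) The scores must be kept up to date without paying for every class. Classes differ widely in frequency and in weight, and the weights are not known in advance.

(b) Precise scores are expensive even after (a) is solved. For $p=1$, our solution to (a) spends about $\sqrt{sm}$ operations per example, which gives $\sqrt s\,m^{3/2}$ on the full sample. Most examples must therefore be processed at a precision much coarser than $\varepsilon$.

**Contributions and Outline.** We answer the question affirmatively for $p=1$ and give evidence that the answer is negative for every $p>1$. After some reductions in Sec. 2, we overcome (a) in Sec. 3 and (b) in Sec. 4. Lower bounds follow in Sec. 5.

- For every loss (2), problem (1) can be solved in $\widetilde O(sm+s^{2-p}m^p)$ operations (Theorem 4.1). This is $\widetilde O(sm)$ for $\ell_1$-regularization and $\widetilde O(sm+m^2)$ for ridge regularization.
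- The term $sm$ is necessary, unconditionally (Theorem 5.1).
- The exponent in $m^p$ cannot be lowered unless Hitting Set has a truly subquadratic algorithm (Theorem 5.2).

For $p=1$ and $n=m$, the bounds compare as follows, up to logarithms.

| Method | Loss | Operations |
|---|---|---|
| Stochastic mirror descent | hinge, softmax | $skn$ |
| Babichev et al. (2019) | hinge | $(n+d+k)\,n$ |
| Theorem 4.1 | hinge, softmax | $sn$ |

We count operations on real numbers, including $\exp$, $\log$ and uniform random draws. An example can be fetched in $O(s)$ operations. The output is a list of the nonzero entries of $U$.

**Related Work.** Sublinear methods for games and binary classification go back to Grigoriadis and Khachiyan (1995) and Clarkson et al. (2012). We use the clipping technique of the latter. Carmon et al. (2019, 2020) developed variance reduction for matrix games, and we borrow their reference points and their idea of "sampling from the sum". In our setting, one exact gradient at a reference point would already cost $nsk$. Accelerated dual methods (Shalev-Shwartz and Zhang, 2016) also pay the factor $k$. Yen et al. (2016) and Fagan and Iyengar (2018) reduce the cost of an iteration, but to our knowledge neither gives a worst-case bound on the total time that is free of $k$.

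Our dual update is an optimistic one in the sense of Rakhlin and Sridharan (2013). Our merge step is a per-class, adaptively triggered version of the averaging in Lookahead (Zhang et al., 2019). Linear corrections to subsampled objectives are known for smooth, strongly convex problems (Shamir et al., 2014; Frostig et al., 2015). We have neither property, and use the duality gap instead. The analysis draws on the covering argument of Zhang (2002) and on small-loss bounds in the spirit of Srebro et al. (2010).

Backurs et al. (2017) gave fine-grained lower bounds for risk minimization at high accuracy. The outer part of our reduction follows Rohatgi (2019).

## 2 Reductions and Geometry

**Preliminary Reductions.** Dividing $U$, $F$ and $\varepsilon$ by $R$ changes only $\kappa,\tau,\lambda$, on which our bounds do not depend. Until Sec. 5 we therefore take $R=1$. We may also assume that $\varepsilon$ is below a small absolute constant. Put

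$$L:=\log(2ndk/\varepsilon),\qquad \alpha:=(2-p)/p\in[0,1].$$

By (2), the loss is $2$-Lipschitz in $\|\cdot\|_\infty$. We write $U_l$ for the $l$-th column of $U$. The lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *Given a list $S$ of examples, one can select $d'=O(s\varepsilon^{-p})$ features and $k'=O(\varepsilon^{-p})$ classes in $\widetilde O(s|S|+s\varepsilon^{-p})$ operations, with the following property. Restricting the support of $U$ to these rows and columns raises the optimal value of (1) on $S$ by at most $4\varepsilon$.*

We call the selected features and classes *active*. The other classes remain in the loss with score zero. Let $\mathcal B$ be the restricted unit ball. Gradients are always restricted to active rows and columns.

**Subproblems.** We solve a sequence of problems given by a list $S$ of $N$ examples and a matrix $C$. For $U\in\mathcal B$ and $V=(v_i)_{i\in S}\in\Delta_k^N$, let

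$$
\Phi(U,V)=\frac1N\sum_{i\in S}\big[\langle v_i-e_{y_i},U^\top x_i\rangle+f_{y_i}(v_i)\big]+\langle C,U\rangle+\lambda\|U\|_p^p .
$$

The objective and the duality gap are

$$F_{S,C}(U)=\max_V\Phi(U,V),\qquad \mathrm{Gap}(\bar U,\bar V)=F_{S,C}(\bar U)-\min_{U\in\mathcal B}\Phi(U,\bar V).$$

We call $C$ *admissible* if it is a signed sum of $O(L)$ averages of stored lists of matrices $x_i(e_l-e_{y_i})^\top$. One draw from each list then gives an unbiased estimate of $C$ with $O(Ls)$ nonzero entries and $\ell_q$-norm $O(L)$.

**Choice of the Geometry.** As in Babichev et al. (2019), we split signs. Let $\widehat x=(x,-x)$, so that $\|\widehat x\|_q^2\le2$, and let $\widehat X$ have rows $\widehat x_i$, $i\in S$. Set

$$\mathcal U=\{u\in\mathbb R_+^{2d'\times k'}:\|u\|_p\le1\}.$$

Write $[u]$ for the upper half of $u$ minus its lower half. Then $\|[u]\|_p\le\|u\|_p$, and each $U\in\mathcal B$ equals $[u]$ for some $u$ of the same norm. Define $\Phi(u,V)$ by using $[u]$ in the linear terms and $u$ in the penalty. A bound on the gap over $\mathcal U$ then gives the same bound over $\mathcal B$.

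Let $\varphi(t)=t^p/(p(p-1))$ for $p>1$ and $\varphi(t)=t\log t$ for $p=1$. In both cases $\varphi''(t)=t^{p-2}$. Let $D$ be the Bregman divergence of $\sum_{j,l}\varphi(u_{jl})$, and let $u^0$ be the constant matrix of unit norm. The proximal step is

$$u^+=\operatorname*{argmin}_{w\in\mathcal U}\ \big\{\eta\langle G,w\rangle+\eta\lambda\|w\|_p^p+D(w,u)\big\}.$$

Its optimality conditions give

$$
u^+=u'\cdot\min\Big\{\big(1+p(p-1)\eta\lambda\big)^{-\frac1{p-1}},\ \frac1{\|u'\|_p}\Big\},\qquad u'=\big(u^{p-1}-(p-1)\eta G\big)_+^{\frac1{p-1}}. \tag{3}
$$

Powers are entrywise. For $p=1$ one takes limits, so that $u'=ue^{-\eta G}$. Thus a step changes the entries in the support of $G$ and then rescales the whole matrix. For all $w\in\mathcal U$ we have the usual three-point inequality

$$
\eta\langle G,u^+-w\rangle+\eta\lambda(\|u^+\|_p^p-\|w\|_p^p)\le D(w,u)-D(w,u^+)-D(u^+,u). \tag{4}
$$

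**Lemma 2.2.** *For $u,w\in\mathcal U$, one has $D(w,u)\ge\frac12\|w-u\|_p^2$ and $D(w,u^0)\le\Omega:=1+\log(2d'k')$.*

## 3 A Primal-Dual Algorithm with Per-Class Reference Points

Besides the iterate $u\in\mathcal U$, we keep a reference point $z\in\mathcal U$ whose scores $\widehat Xz$ are known exactly. Their discrepancy in class $l$ is

$$h_l=\sum_j\big(u_{jl}^{p/2}-z_{jl}^{p/2}\big)^2 .$$

**Sampling.** Draw an entry $(j,l)$ with probability $P_{jl}=(u_{jl}^p+z_{jl}^p)/2$. Let $\widetilde A\in\mathbb R^{N\times k}$ have $l$-th column $\widehat X_{:j}(u_{jl}-z_{jl})/P_{jl}$ and zeros elsewhere. With the remaining probability, let $\widetilde A=0$.

**Proposition 3.1.** *One has $\mathbb E\widetilde A=\widehat X(u-z)$. Every entry of $\widetilde A$ has second moment at most $16(\max_lh_l)^\alpha$.*

The bound involves the largest discrepancy, rather than their sum. We can therefore control it one class at a time.

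**Merging.** To *merge* class $l$, replace both $u_l$ and $z_l$ by the vector $a$ defined by

$$\varphi'(a_j)=\tfrac12\big(\varphi'(u_{jl})+\varphi'(z_{jl})\big).$$

For $p=1$ this is the entrywise geometric mean. Then divide each of $u,z$ by its norm if that norm exceeds one.

**Proposition 3.2.** *For every $w\in\mathcal U$, merging class $l$ decreases $D(w,u)+D(w,z)$ by at least $h_l/4$.*

Each merge thus contributes negative regret. The duality gap is nonnegative, so there can only be few merges, whatever the number of classes.

> **Algorithm 1.** Input: $S$, $C$, $\delta\in(0,1]$, $\rho\in[\delta^p,1]$.
>
> Set $\eta=\delta\rho^{-\alpha}/32$, $T=\lceil1/(\eta\delta)\rceil$, $B=\lceil\rho^{-\alpha}\rceil$ and $\beta_t=(1/\eta+t\tau)^{-1}$. Initialize $u=z=u^0$ and $\Theta=0\in\mathbb R^{N\times k}$. For $t=1,\dots,T$:
>
> 1. Add $\widehat Xz$ to $\Theta$. Define $V^t$ by $v^t_{il}\propto\exp\big(\beta_t(\Theta_{il}-t\kappa\mathbf 1[l=y_i])\big)$.
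> 2. Let $\widehat G_t$ be the average of $B$ independent samples. Each is $\widehat x_i(e_l-e_{y_i})^\top$, with $i$ uniform in $S$ and $l\sim v_i^t$, plus a sign-split estimate of $C$.
> 3. Update $u$ by (3) with $G=\widehat G_t$. Record $u^t=u$ and $z^t=z$.
> 4. Draw $\widetilde A$, clip its entries to $[-1/\eta,1/\eta]$, and add it to $\Theta$.
> 5. While $\max_lh_l>\rho$, merge a class attaining the maximum.
>
> Output: $\bar U=\frac1T\sum_t[u^t]$. The dual average $\bar V=\frac1T\sum_tV^t$ stays implicit.

**Theorem 3.1.** *Let $C$ be admissible, $k'=O(N)$ and $d'=O(Ns)$. Then $\mathbb E\,\mathrm{Gap}(\bar U,\bar V)=O(L^3\delta)$, and Algorithm 1 can be implemented in*

$$\widetilde O\big(N\rho^\alpha\delta^{-2}+Ns/\rho+s\delta^{-2}\big)$$

*expected operations. For a list of indices $i\in S$ given in advance, it can also return independent labels $l\sim\bar v_i$, at expected cost $\widetilde O(1)$ each.*

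The three terms account for the dual corrections, the merges and the primal steps. The proofs for this section are in Appendix B.

## 4 Shrinking the Sample

For $p=1$ and $\rho=\delta\sqrt s\le1$, the first two terms in Theorem 3.1 equal $N\sqrt s/\delta$. We will show that a dual solution with gap $\delta$ allows us to reduce the sample to $N=\widetilde O(\delta\sqrt s/\varepsilon^2)$ examples while preserving the problem to accuracy $O(\varepsilon)$. The product of the two quantities is $\widetilde O(s/\varepsilon^2)$ at every scale $\delta$.

We first bound the number of distinct score patterns. Let $\mathcal N(\gamma)$ be the covering number at radius $\gamma$ of the unit $\ell_p$-ball of $\mathbb R^{d\times k}$ in the seminorm $\max_{i\le n,\,l\le k}|\langle x_i,U_l\rangle|$. Centers may lie outside the ball.

**Lemma 4.1.** *For $\varepsilon/32\le\gamma\le1$, one has $\log\mathcal N(\gamma)=O\big(L^2\min\{\gamma^{-2},\,s^{1-p/2}\gamma^{-p}\}\big)$.*

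For functions $g_i:\mathbb R^k\to\mathbb R$, write $g_S(U)$ for the average of $g_i(U^\top x_i)$ over $S$.

**Proposition 4.1.** *There is an absolute constant $c_0$ such that the following holds. Let $g_i$, $i\in S$, be $2$-Lipschitz in $\|\cdot\|_\infty$, with $0\le g_i(U^\top x_i)\le4$ for all $U$ in a subset $\mathcal B'$ of the unit ball. Let $\delta\ge\varepsilon$, and let $S'$ consist of at least*

$$c_0L^4\varepsilon^{-2}\min\{1,\delta\sqrt s\}^{2-p}$$

*independent uniform draws from $S$. Then, with probability at least $1-e^{-L}$,*

$$|g_{S'}(U)-g_S(U)|\le\varepsilon\big(1+g_S(U)/\delta\big)\qquad\text{for all }U\in\mathcal B'.$$

Both statements are proved in Appendix C. We apply the proposition to what remains of the losses after subtracting the affine minorants given by $\bar V$.

Let $J\ge0$ be the least integer with $2^{J+1}\varepsilon\ge s^{-1/2}$, so that $J=O(L)$. Put

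$$\delta_j=2^{J+1-j}\varepsilon,\qquad\omega_j=\min\{1,\delta_j\sqrt s\},\qquad n_j=\lceil c_0L^4\varepsilon^{-2}\omega_j^{2-p}\rceil,$$

and let $c_1$ be a large constant.

> **Algorithm 2.** Draw a list $S_0$ of $n_0$ random examples, apply Lemma 2.1 to it, and set $C_0=0$. For $j=0,\dots,J$:
>
> 1. If $j<J$, draw a list $S_{j+1}$ of $n_{j+1}$ random elements of $S_j$.
> 2. Run Algorithm 1 on $(S_j,C_j)$ with $\delta=\delta_j/(c_1L^4)$ and $\rho=\omega_j^p$. If $j=J$, return its output.
> 3. During that run, collect $n_0$ independent samples $x_i(e_l-e_{y_i})^\top$ with $i$ uniform in $S_j$ and $l\sim\bar v_i$. Collect another $n_0$ with $i$ uniform in $S_{j+1}$. Call the two averages $\widehat C^+$ and $\widehat C^-$.
> 4. Set $C_{j+1}=C_j+\widehat C^+-\widehat C^-$.

**Theorem 4.1.** *Let $p\in[1,2]$ and $\kappa,\tau,\lambda\ge0$. With probability at least $2/3$, Algorithm 2, run with $\varepsilon$ reduced by a logarithmic factor, returns a feasible point $U$ of (1) with $F(U)\le\min F+\varepsilon$. It uses*

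$$\widetilde O\big(sm+s^{2-p}m^p\big)$$

*operations. For $p=1$, this is $\widetilde O(sR^2/\varepsilon^2)$.*

*Proof.* We show that the error is $O(L\varepsilon)$, which suffices. Write $F_j=F_{S_j,C_j}$ and $\mathcal E_j=F_j-\min_{\mathcal B}F_j$.

**1°.** Apply Proposition 4.1 with $\delta=4$ to the original losses, each shifted to have minimum zero on the ball. With probability at least $1-e^{-L}$, passing to $S_0$ changes the objective by a constant plus a function bounded by $2\varepsilon$. Lemma 2.1 then gives $F-\min F\le\mathcal E_0+8\varepsilon$ on $\mathcal B$.

**2°.** Each $C_j$ is admissible. Since $\omega_j\ge\varepsilon$, we have $n_j\ge\varepsilon^{-p}$, so Theorem 3.1 applies. By Markov's inequality, the gap at stage $j$ is at most $\delta_{j+1}$, except with probability $O(1/(c_1L))$.

For $j<J$, define

$$g_i(\theta)=\ell(\theta,y_i)-\langle\bar v_i-e_{y_i},\theta\rangle-b_i,$$

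where $b_i$ is chosen so that $\min_{U\in\mathcal B}g_i(U^\top x_i)=0$. These functions are $2$-Lipschitz, hence at most $4$ on $\mathcal B$. By (2), $b_i\ge f_{y_i}(\bar v_i)$. Therefore

$$g_{S_j}(U)\le F_j(U)-\Phi(U,\bar V)\le\mathcal E_j(U)+\delta_{j+1}. \tag{5}$$

Let $C^\pm$ be the means of $\widehat C^\pm$ given the iterates and $S_{j+1}$. By the definition of $C_{j+1}$,

$$F_{j+1}(U)-F_j(U)=g_{S_{j+1}}(U)-g_{S_j}(U)+\langle(\widehat C^+-C^+)-(\widehat C^--C^-),U\rangle+\text{const}.$$

By inequality (6) in Appendix A, the inner product is at most $\varepsilon$ in absolute value on all of $\mathcal B$, except with probability $O(L^{-3})$. The draw of $S_{j+1}$ is independent of $\bar V$, given the earlier stages. Proposition 4.1 and (5) thus give

$$|F_{j+1}-F_j-\text{const}|\le3\varepsilon+(\varepsilon/\delta_{j+1})\,\mathcal E_j\qquad\text{on }\mathcal B.$$

Using this at $U$ and at a minimizer of $F_j$, we obtain

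$$(1-\varepsilon/\delta_{j+1})\,\mathcal E_j(U)\le\mathcal E_{j+1}(U)+6\varepsilon .$$

The output satisfies $\mathcal E_J(U)\le\delta_{J+1}=\varepsilon$. Since $\prod_{r\ge1}(1-2^{-r})>1/4$, it follows that $\mathcal E_0(U)\le4(1+6J)\varepsilon$. For large $c_1$ and $L$, all the events used hold together with probability at least $0.9$.

**3°.** By Theorem 3.1, the expected cost of stage $j$ is, up to logarithms,

$$\varepsilon^{-2}\omega_j^{4-2p}\delta_j^{-2}+s\varepsilon^{-2}\omega_j^{2-2p}+s\varepsilon^{-2}.$$

The first term is at most $s^{2-p}\varepsilon^{-2}\delta_j^{2-2p}\le s^{2-p}\varepsilon^{-2p}$. The second obeys the same bound if $\omega_j<1$, and equals $s\varepsilon^{-2}$ otherwise. Stopping at ten times the bound on the expected total cost adds at most $0.1$ to the failure probability. ∎

**Remark 4.1.** The same bound holds for the expected risk, given independent draws from a distribution. By a volumetric covering argument, a sample of size polynomial in $d,k,m$ approximates the risk uniformly, up to an additive constant. Only the $n_0$ examples that Algorithm 2 reads need to be drawn.

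## 5 Lower Bounds

The first bound concerns the number of entries of the data matrix that must be read. It is a standard testing argument; Clarkson et al. (2012) prove bounds of this kind for margin problems.

**Theorem 5.1.** *Fix $p\in[1,2]$, and let $s\ge12$ and $m\ge10^4$. Consider the hinge loss with $R\le1/2$, or the softmax loss with $R\le m^{-1/2}$. Any algorithm that solves (1) to accuracy $R/\sqrt m$ with probability $2/3$ reads $\Omega_p(sm)$ entries in the worst case. This holds with $k=2$, $d=s$, $\lambda=0$ and $n$ polynomial in $s,m$.*

For $p=1$, the worst-case complexity as a function of $s$ and $m$ is therefore $sm$, up to logarithms.

In the *Hitting Set* problem, one is given two lists $\mathsf A,\mathsf B$ of $N$ vectors in $\{0,1\}^{\mathsf D}$. The question is whether some $a\in\mathsf A$ is orthogonal to no $b\in\mathsf B$.

**Theorem 5.2.** *Fix $p\ge1$, $\zeta>0$, and either the hinge or the softmax loss. Suppose that (1) with $\lambda=0$ can be solved to accuracy $\varepsilon$, with probability $2/3$, in time*

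$$d^{O(1)}\,(n+k+m^{p/2})^{2-\zeta}.$$

*Then Hitting Set has a randomized algorithm, in the same model of computation, with running time $N^{2-\zeta'}\mathsf D^{O(1)}$ for some $\zeta'>0$.*

Both theorems are proved in Appendix D.

**Remark 5.1.** Such an algorithm would refute the Hitting Set conjecture (Abboud et al., 2016), and we know of none. Other fine-grained hypotheses have recently been refuted (OpenAI, 2026), so we state the result as a reduction. Under the conjecture, both terms of the ridge bound $sm+m^2$ are necessary, up to a factor $m^{o(1)}$.

**Remark 5.2.** The reduction does not use feasibility of the output, and it tolerates factors $d^{O(1)}$ in $R$. It therefore applies to every mixed norm with exponent $p$ across the classes. Babichev et al. (2019, Remark 2.2) observed that their scheme requires the $\ell_1$-geometry. Under the conjecture, exponent one across the classes is necessary for *any* algorithm with running time $\widetilde O(sm)$.

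## 6 Conclusion and Perspectives

With $\ell_1$-regularization, training with many classes has the same worst-case cost as training with two, up to logarithms. Some questions remain.

- For $1<p<2$, our bounds differ by a factor of at most $s^{2-p}m^{o(1)}$.
- We assumed bounded features. The heavy-tailed case raised by Babichev et al. (2019) is not covered.
- We have not optimized the logarithmic factors, analyzed finite precision, or run experiments.

## A Auxiliary Lemmas

We use Nemirovski's inequality (Juditsky and Nemirovski, 2008). For martingale differences $\xi_t\in\mathbb R^K$ and $q\in[2,\infty]$,

$$\mathbb E\Big\|\sum_t\xi_t\Big\|_q^2\le O(\log 2K)\sum_t\mathbb E\|\xi_t\|_q^2. \tag{6}$$

**Proof of Lemma 2.1.** Setting entries of $U$ to zero preserves feasibility and does not raise the penalty. We use twice the inequality $\|a\|_q\le\|a\|_\infty^{1/p}\|a\|_1^{1/q}$.

Let $\mu_j$ be the average of $|x_{ij}|$ over $S$, so that $\|\mu\|_1\le s^{1/p}$. Keep the $d'=\lceil s\varepsilon^{-p}\rceil$ features with the largest $\mu_j$, or all features if there are fewer. The rest of $\mu$ has $\ell_q$-norm at most $(s/d')^{1/p}\le\varepsilon$. Zeroing the other rows changes the average loss by at most

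$$2\sum_{j\text{ inactive}}\mu_j\max_l|U_{jl}|\le2\varepsilon.$$

Let $t=\lceil\varepsilon^{-p}\rceil$. If $k\le2t$, keep all classes. Otherwise keep the $t$ most frequent ones, and let $U'$ be $U$ with the other columns zeroed. By concavity and symmetry, (2) at $U'^\top x_i$ has a maximizer $v_i$ that is constant on the inactive classes other than $y_i$. There are at least $t$ of these, so the constant is at most $1/t$.

For inactive $l$, let $a_l$ be the average over $S$ of $|v_{il}-\mathbf 1[l=y_i]|$. Then $\|a\|_\infty\le2/t$ and $\|a\|_1\le2$. By convexity, passing to $U'$ raises the average loss by at most $\sum_la_l\|U_l\|_p\le\|a\|_q\le2\varepsilon$. ∎

**Proof of Lemma 2.2.** For positive $u\in\mathcal U$ and any matrix $a$, Hölder's inequality gives

$$\|a\|_p^2\le\|u\|_p^{2-p}\sum_{j,l} a_{jl}^2u_{jl}^{p-2}.$$

This is the required strong convexity, and it extends to the boundary by continuity. Next, let $K=2d'k'$. For $p>1$,

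$$D(w,u^0)=\frac1p+\frac{\|w\|_p^p/p-K^{-1/q}\|w\|_1}{p-1}\le1+\|w\|_p\frac{1-K^{-1/q}}{p-1}\le1+\log K.$$

For $p=1$, we have $D(w,u^0)=\sum w_{jl}\log(Kw_{jl})-\|w\|_1+1\le1+\log K$. ∎

## B Analysis of Algorithm 1

### B.1 Proofs of Propositions 3.1 and 3.2

Fix $l$. Put $M_j=\max\{u_{jl},z_{jl}\}$ and $r_j=|u_{jl}-z_{jl}|/M_j\in[0,1]$, omitting indices with $M_j=0$. Since $r/2\le1-(1-r)^{p/2}\le r$ on $[0,1]$,

$$h_l\le\sum_jM_j^pr_j^2\le4h_l. \tag{7}$$

Unbiasedness of $\widetilde A$ is immediate. As $2/q+\alpha=1$, Hölder's inequality gives

$$\mathbb E\widetilde A_{il}^2\le2\sum_j\widehat x_{ij}^2M_j^{2-p}r_j^2\le2\|\widehat x_i\|_q^2\Big(\sum_jM_j^pr_j^{2/\alpha}\Big)^\alpha\le16h_l^\alpha.$$

For $p=2$, the first bound is directly at most $4$. This proves Proposition 3.1.

For the merge, write $D$ also for the scalar divergence. The definition of $a_j$ implies

$$D(w_{jl},u_{jl})+D(w_{jl},z_{jl})-2D(w_{jl},a_j)=D(a_j,u_{jl})+D(a_j,z_{jl}).$$

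We have $\varphi''\ge M_j^{p-2}$ between $u_{jl}$ and $z_{jl}$. The right-hand side is therefore at least

$$\tfrac12M_j^{p-2}\big((a_j-u_{jl})^2+(a_j-z_{jl})^2\big)\ge\tfrac14M_j^pr_j^2.$$

Sum over $j$ and use (7). The final rescaling is the step (3) with $G=0$ and $\lambda=0$. By (4), it does not increase either divergence. ∎

Since $D(0,u)=\|u\|_p^p/p\le1$ on $\mathcal U$, each round has at most $8/\rho$ merges. In particular, step 5 terminates.

### B.2 Proof of Theorem 3.1: Accuracy

Let $h^t$ be the value of $\max_lh_l$ after step 3 of round $t$. Let $\mathcal M$ be the sum of the discrepancies $h_l$ over all merges. By convexity and concavity, $T\cdot\mathrm{Gap}\le\mathcal R_u+\mathcal R_v$, where

$$\mathcal R_u=\max_{w\in\mathcal U}\sum_t\big[\Phi(u^t,V^t)-\Phi(w,V^t)\big],\qquad\mathcal R_v=\max_V\sum_t\big[\Phi(u^t,V)-\Phi(u^t,V^t)\big].$$

**1°. Primal regret.** Let $\xi_t$ be the conditional mean of $\widehat G_t$ minus $\widehat G_t$, and let $u^{t-}$ be the iterate before step 3. Sum (4) over the rounds, tracking the potential $D(w,u)+D(w,z)$. By Proposition 3.2 and Lemma 2.2,

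$$\mathcal R_u\le\frac{2\Omega-\mathcal M/4}{\eta}+\sum_t\Big[\langle\xi_t,u^t-u^{t-}\rangle-\frac{\|u^t-u^{t-}\|_p^2}{2\eta}\Big]+\sum_t\langle\xi_t,u^{t-}\rangle+\Big\|\sum_t\xi_t\Big\|_q.$$

Each bracket is at most $\eta\|\xi_t\|_q^2/2$, and the next sum has mean zero. Inequality (6) gives $\mathbb E\|\xi_t\|_q^2=O(L^3/B)$ and $\mathbb E\|\sum_t\xi_t\|_q^2=O(L^3T/B)$. Our parameters satisfy $1/\eta\le\delta T$, $\eta/B\le\delta$ and $BT\ge\delta^{-2}$. Hence

$$\mathbb E\mathcal R_u\le O(L^3\delta T)-\mathbb E\mathcal M/(4\eta). \tag{8}$$

**2°. Dual regret.** Fix an example and drop its index. Let $b_t=(z^t)^\top\widehat x$ and $a_t=(u^t-z^t)^\top\widehat x$, extended by zero to inactive classes. Let $\widehat a_t$ be the clipped estimate added in step 4, and put $\nu_t=16(h^t)^\alpha$. Write $\mathbb E_t$ for the expectation over that step. Clipping moves a number $t'$ by at most $\eta t'^2$, so Proposition 3.1 gives

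$$\mathbb E_t\widehat a_{tl}^2\le\nu_t,\qquad|\mathbb E_t\widehat a_{tl}-a_{tl}|\le\eta\nu_t. \tag{9}$$

Let $\theta_t$ be the row of $\Theta$ after round $t$, and set

$$\Psi_t(\theta)=\max_{v\in\Delta_k}\{\langle v,\theta\rangle+tf_y(v)+H(v)/\eta\}.$$

The vector $v^t$ is the maximizer at $\theta_{t-1}+b_t$. Consequently,

$$\Psi_t(\theta_{t-1}+b_t)\le\Psi_{t-1}(\theta_{t-1})+\langle v^t,b_t\rangle+f_y(v^t).$$

Since $\beta_t\le\eta$ and $e^x\le1+x+x^2$ on $[-1,1]$, we also have

$$\Psi_t(\theta_t)-\Psi_t(\theta_{t-1}+b_t)=\frac1{\beta_t}\log\sum_lv_l^te^{\beta_t\widehat a_{tl}}\le\langle v^t,\widehat a_t\rangle+\eta\sum_lv_l^t\widehat a_{tl}^2.$$

Add these inequalities over $t$ and use $\Psi_0(0)=\eta^{-1}\log k$. For every $v\in\Delta_k$, we get

$$\sum_t\big[\langle v-v^t,b_t+\widehat a_t\rangle+f_y(v)-f_y(v^t)\big]\le\frac{\log k}\eta+\eta\sum_{t,l}v_l^t\widehat a_{tl}^2.$$

It remains to replace $\widehat a_t$ by $a_t$. By (9), $\mathbb E\sum_t\langle v^t,\widehat a_t-a_t\rangle\le\eta\,\mathbb E\sum_t\nu_t$. Also by (9),

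$$\mathbb E_t\exp\big(\eta(a_{tl}-\widehat a_{tl})-2\eta^2\nu_t\big)\le1.$$

The products of these exponentials form a supermartingale for each $l$. Summing over $l$ and applying Jensen's inequality gives

$$\mathbb E\max_l\sum_t(a_{tl}-\widehat a_{tl})\le\frac{\log k}\eta+2\eta\,\mathbb E\sum_t\nu_t.$$

Combining the bounds and averaging over the examples, we obtain

$$\mathbb E\mathcal R_v\le\frac{2\log k}\eta+64\eta\,\mathbb E\sum_t(h^t)^\alpha. \tag{10}$$

**3°. The merges pay for the variance.** If $h^t>\rho$, the first merge of round $t$ adds $h^t$ to $\mathcal M$. Thus

$$\sum_t(h^t)^\alpha\le T\rho^\alpha+\rho^{\alpha-1}\mathcal M.$$

We have $\eta\rho^\alpha\le\delta$. Moreover, $\delta^2\le\rho^{2/p}=\rho^{1+\alpha}$ implies $64\eta\rho^{\alpha-1}\le1/(8\eta)$. Adding (8) and (10) therefore yields

$$\mathbb E\,\mathrm{Gap}+\frac{\mathbb E\mathcal M}{8\eta T}=O(L^3\delta).$$

This proves the accuracy bound. Since the gap is nonnegative and $\eta T\le2/\delta$, it also shows that $\mathbb E\mathcal M=O(L^3)$. The expected number of merges is thus $O(L^3/\rho)$.

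### B.3 Proof of Theorem 3.1: Implementation

All matrices and trees below are allocated lazily. An absent entry or subtree has a known default value.

**Primal Updates.** Store $u=\sigma_u\widetilde u$ and $z=\sigma_z\widetilde z$ with positive scalars $\sigma_u,\sigma_z$. For each active class, keep a binary tree over the features, with subtree sums of $\widetilde u^p$, $\widetilde z^p$ and $(\widetilde u\widetilde z)^{p/2}$. Changing one entry costs $\widetilde O(1)$. Computing all norms and all $h_l$, or sampling from $P$, costs $\widetilde O(k')$. By (3), step 3 costs $\widetilde O(Bs+k')$.

To track $\sum_tu^t$, keep prefix sums of $\sigma_u$ and settle the contribution of an entry whenever it is rewritten, as in Babichev et al. (2019). A pair of opposite entries that is never rewritten cancels in $\bar U$. The output can thus be listed within the time already spent.

**Dual Updates.** Store $Z=\widehat X\widetilde z$, which is initially zero. Represent each column of $\Theta$ as $\Theta_l=E_l+\pi_lZ_l$, with $E=0$ and $\pi=0$ initially. Step 1 adds $\sigma_z$ to every active $\pi_l$.

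Each class has a stored value $\beta^{(l)}$, initially $\eta$. Each example $i$ has a sampling tree over $[k]\setminus\{y_i\}$ with weights $\exp(\beta^{(l)}E_{il})$. To *refresh* class $l$, add $\pi_lZ_l$ to $E_l$, set $\pi_l=0$ and $\beta^{(l)}=\beta_t$, record $\|E_l\|_\infty$, and update the $N$ trees. This costs $\widetilde O(N)$.

We refresh a class in three situations:

- in step 4, after adding its correction to $E_l$;
- just before it is merged;
- after step 1, if it satisfies

$$\eta\pi_l\|\widetilde z_l\|_p+(\beta^{(l)}-\beta_t)\|E_l\|_\infty>1. \tag{11}$$

The left-hand side of (11) bounds $|\beta_t\Theta_{il}-\beta^{(l)}E_{il}|$ for all $i$. During step 2, the stored weights are therefore within a factor $e$ of the true weights of $v_i^t$. Each true weight, including that of $y_i$, can be computed in $\widetilde O(1)$ operations. Rejection sampling now draws exactly from $v_i^t$, with at most $e^2$ trials on average. To draw from $\bar v_i$, choose a uniform round in advance and sample during that round. Such draws do not affect the iterates.

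**Number of Refreshes.** Let $A_l=\sum_t\|z_l^t\|_p$, and let $T_l$ be the number of corrections to class $l$. Between refreshes, $\widetilde z_l$ is constant. Hence $\pi_l\|\widetilde z_l\|_p$ is the part of $A_l$ accumulated since the last refresh. Moreover, $\|E_l\|_\infty\le A_l+T_l/\eta$ at all times, and $\beta_t$ decreases by at most $\eta$ in total.

Summing (11) over the refreshes it triggers shows that their number is at most

$$T_l+\lfloor2\eta A_l\rfloor\le T_l+(2\eta A_l)^p.$$

Minkowski's inequality gives $\sum_lA_l^p\le T^p$. Also $T\ge32\delta^{-p}$, because $\rho^\alpha\ge\delta^{2-p}$. The total over all classes is therefore at most $T+(4/\delta)^p\le2T$.

**Complexity.** A merge rewrites one column, recomputes $Z_l$ and scans the classes, at cost $\widetilde O(d'+Ns+k')=\widetilde O(Ns)$. The rounds cost $\widetilde O(T(N+k'+Bs))$ otherwise. Finally, $T=O(\rho^\alpha\delta^{-2})$, $BT=O(\delta^{-2})$, and there are $O(L^3/\rho)$ merges in expectation. ∎

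## C Proofs of the Subsampling Bounds

### C.1 Proof of Lemma 4.1

Use the geometry of Sec. 2 with all features and classes active. Fix a target $w\in\mathcal U$ and start from $u=u^0$. While some $G=\pm\widehat x_ie_l^\top$ satisfies $\langle G,u-w\rangle>\gamma$, apply (3) with this $G$, $\eta=\gamma/2$ and $\lambda=0$.

By (4) and Lemma 2.2, each step lowers $D(w,u)$ by at least $\eta\gamma-\eta^2=\gamma^2/4$. The process stops within $4\Omega/\gamma^2$ steps, at distance at most $\gamma$ from $w$ in the seminorm. Its endpoint is determined by the sequence of matrices $G$. Hence

$$\mathcal N(\gamma)\le(2nk+1)^{4\Omega/\gamma^2},$$

which is the first bound.

For the second bound, let $b=s^{1/p-1/2}$, so that $\|x_i\|_2\le b$, and put $a=\gamma/b$. Split $U$ into its entries of magnitude above $a$ and the rest.

There are at most $a^{-p}$ large entries. Rounding them to multiples of $\gamma/(2s)$ changes each score by at most $\gamma/2$. This leaves $\exp(O(La^{-p}))$ possibilities for that part.

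The rest has Frobenius norm at most $a^{1-p/2}$. Rescale it to the unit ball and apply the first bound with $p=2$, data $x_i/b$ and radius $a^{p/2}/2$. This covers it to within $\gamma/2$ by $\exp(O(L^2a^{-p}))$ points. Finally, $a^{-p}=s^{1-p/2}\gamma^{-p}$. ∎

### C.2 Proof of Proposition 4.1

Let $\gamma_r=2^{-r}$, and choose $r_*=O(L)$ with $\varepsilon/32<\gamma_{r_*}\le\varepsilon/16$. Fix a minimal cover at each radius. For $U\in\mathcal B'$, let $U^r$ be a nearest center at radius $\gamma_r$. Abbreviate $g_i=g_i(U^\top x_i)$, and define

$$g_i^0=0,\qquad g_i^r=\big(g_i((U^r)^\top x_i)-2\gamma_r\big)_+\quad(r\ge1).$$

Then $0\le g_i^r\le g_i$ and $g_i-g_i^r\le4\gamma_r$. The increments $\Gamma_i^r=g_i^r-g_i^{r-1}$ therefore satisfy $|\Gamma_i^r|\le\min\{g_i,8\gamma_r\}$. Their mean square over $S$, denoted by $W_r$, satisfies

$$W_r\le64\min\{\gamma_r^2,\ \gamma_rg_S(U)\}\le64\min\{\gamma_r^2,\ \gamma_r^pg_S(U)^{2-p}\}. \tag{12}$$

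Put $\Lambda_r=L^2\min\{\gamma_r^{-2},s^{1-p/2}\gamma_r^{-p}\}\ge L^2$. By Lemma 4.1, the vector $\Gamma^r$ takes $\exp(O(\Lambda_r))$ values as $U$ varies. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-L}$, for all $U$ and all $r\le r_*$,

$$|\Gamma^r_{S'}-\Gamma^r_S|=O\Big(\sqrt{W_r\Lambda_r/|S'|}+\gamma_r\Lambda_r/|S'|\Big).$$

Let $\omega=\min\{1,\delta\sqrt s\}$. By (12),

$$W_r\Lambda_r\le64L^2\min\{1,g_S(U)\sqrt s\}^{2-p}\le64L^2\omega^{2-p}\big(1+g_S(U)/\delta\big)^2.$$

The product $\gamma_r\Lambda_r$ is largest at $r=r_*$, where it is $O(L^2\omega^{2-p}/\varepsilon)$ because $\varepsilon\le\delta$. For large $c_0$, the $O(L)$ increments together contribute at most $\frac\varepsilon2(1+g_S(U)/\delta)$. The remainder $g_i-g_i^{r_*}$ lies in $[0,\varepsilon/4]$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

Give every example the label $1$, and let $\bar x$ be the mean feature vector. The vector $w=(U_1-U_2)/(2^{1/q}R)$ ranges over the unit $\ell_p$-ball.

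For the stated values of $R$, the hinge objective equals $1-\langle U_1-U_2,\bar x\rangle$. The softmax objective exceeds $\log2-\frac12\langle U_1-U_2,\bar x\rangle$ by an amount in $[0,\varepsilon/4]$. In both cases, an $\varepsilon$-solution satisfies

$$\langle w,\bar x\rangle\ge\|\bar x\|_q-3/\sqrt m.$$

Draw the entries independently from $\{\pm s^{-1/q}\}$ so that every row has mean $\mu\vartheta$. Here $\mu=50/\sqrt m\le1/2$, and $\vartheta$ is a hidden vector with $\|\vartheta\|_q=1$. For polynomially large $n$, we have $\|\bar x-\mu\vartheta\|_q\le1/\sqrt m$ with probability $0.99$. Thus $\langle w,\vartheta\rangle\ge0.9$ with probability at least $0.65$. Suppose that the algorithm reads at most $Q$ entries.

For $p=1$, take $\vartheta=e_j$. Consider also the null distribution in which all entries are unbiased. Under it, some column $j$ receives at most $3Q/s$ queries on average and has $w_j\ge0.9$ with probability at most $3/s\le1/4$. The relative entropy from the null transcript to the transcript under $\vartheta=e_j$ is at most $3Q\mu^2/s$. Their total variation distance is at least $0.4$. Pinsker's inequality gives $Q=\Omega(s/\mu^2)$.

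For $p>1$, take $\vartheta=s^{-1/q}\sigma$, with independent uniform signs $\sigma_j$. Let $\bar\sigma$ be the posterior mean of $\sigma$. Each query gives at most $\mu^2$ nats of information about $\sigma$. Independence and Pinsker's inequality then give $\mathbb E\|\bar\sigma\|_2^2\le2Q\mu^2$. Since $\langle w,\vartheta\rangle\ge-1$ always,

$$\tfrac15\le\mathbb E\langle w,\vartheta\rangle\le s^{-1/q}\,\mathbb E\|\bar\sigma\|_q\le(2Q\mu^2/s)^{1/q}.$$

Hence $Q=\Omega_p(sm)$. ∎

### D.2 Proof of Theorem 5.2

Call $a\in\mathsf A$ and $b\in\mathsf B$ *partners* if $\langle a,b\rangle=0$. Let $\chi_a\in\{0,1\}$ indicate whether $a$ has a partner. Put $Q=\lceil N^\gamma\rceil$ for a small constant $\gamma>0$, and $r=\lceil\log_2N\rceil$. We take $N$ large. We may assume $\mathsf D\le Q/2$, since otherwise exhaustive search takes time $N\mathsf D^{O(1)}$.

**1°. Bounding the degrees.** For each $b$ in turn, sample $O(Nr/Q)$ indices of the original list $\mathsf A$. With high probability, this distinguishes at least $Q$ remaining partners from at most $Q/2$. If the test reports many partners, scan $\mathsf A$ and delete all partners of $b$. There are at most $2N/Q$ scans. In time $\widetilde O(\mathsf DN^2/Q)$, we obtain an equivalent instance in which each $b$ has at most $Q$ partners.

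**2°. Approximate answers suffice.** Suppose that on such instances we can compute all but $O(Nr/Q)$ of the bits $\chi_a$, with probability $2/3$. Majority votes over $O(r)$ runs raise the success probability to $1-1/N$. Indeed, if $60\%$ of the runs succeed, the majority has at most ten times the allowed number of errors.

Append to each $b$ the $r$ bits of its index and their complements. By appending a mask to $a$, we can require the index of its partner to have a chosen prefix. This only lowers degrees. Then $r$ rounds of simultaneous binary search find partners for all but $O(Nr^2/Q)$ of the vectors that have one.

Verify these partners. Treat the unresolved vectors one at a time by exhaustive search, stopping at the first one without a partner. This takes time $\widetilde O(\mathsf DN^2/Q)$. It remains to obtain the approximate bits from one call to the training algorithm.

**3°. The training set.** Give the elements of each list distinct codes $\iota(\cdot)\in\{\pm1\}^r$. The classes are $\{0\}\sqcup\mathsf A\sqcup\mathsf B$. The features form a data block of size $d_0=1+\mathsf D+3r\le Q$ and an address block of size $r+1$. Separating the blocks by a semicolon, set

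$$x_a=(-1,a,\iota(a);\,0),\qquad w_b=(-1,-b,0;\,0),\qquad o_b=(0;\,1,\iota(b)).$$

Thus $\langle w_b,x_a\rangle=1-\langle a,b\rangle$. Let $\mathcal P_b$ consist of $o_b$ and the points $e_j+(1-w_{bj})o_b$ for $j\le d_0$. Note that $1-w_{bj}\in\{1,2\}$. There are two kinds of examples.

- For each $b$ and each $x\in\mathcal P_b$, take $2Q^{10}$ copies of $(x,b)$ and $Q^{10}$ copies of $(x,0)$. These force class $b$ to encode $w_b$.
- For each $a$, take $(Qx_a,a)$ and $(Qx_a,0)$. These force class $a$ to report $\chi_a$.

Let $\mathcal L=nF$ be the total loss. Let $\ell_2(t)$ be the two-class loss, that is, $(1-t)_+$ or $\log(1+e^{-t})$. The function $\psi(t)=2\ell_2(t)+\ell_2(-t)$ attains its minimum $\psi_*$ at $t_0=1$ or $t_0=\log2$, respectively. It grows at least quadratically near $t_0$ and linearly far from it. Hence, for an absolute constant $c\in(0,1]$,

$$\psi(t_0t)\ge\psi_*+c\big(Q^{-6}|t-1|-Q^{-12}\big)\qquad\text{for all }t. \tag{13}$$

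Both losses satisfy $\ell(\theta,y)\ge\ell_2(\theta_y-\theta_l)$ for $l\ne y$, and

$$0\le\ell(\theta,y)-\big(\max_l\theta_l-\theta_y\big)\le\log(ek). \tag{14}$$

**4°. A lower bound on the loss.** For any $U$, put

$$W_l=(U_l-U_0)/t_0,\qquad t_a=\langle W_a,x_a\rangle,\qquad\mathrm{err}_b=\sum_{x\in\mathcal P_b}|\langle W_b,x\rangle-1|.$$

By (13), the examples for $b$ contribute at least

$$Q^{10}(d_0+1)\psi_*+cQ^4\,\mathrm{err}_b-1.$$

The definition of $\mathcal P_b$ gives $|W_{bj}-w_{bj}|\le2\,\mathrm{err}_b$ for $j\le d_0$. If $b$ is a partner of $a$, it follows that $\langle W_b,x_a\rangle\ge1-2Q\,\mathrm{err}_b$.

Choose a partner $b(a)$ whenever one exists. By (14) and $W_0=0$, the two examples for $a$ contribute at least

$$t_0Q\Big(2\max_l\langle W_l,x_a\rangle-t_a\Big)\ge t_0Q\big(\chi_a+|t_a-\chi_a|\big)-4Q^2\,\mathrm{err}_{b(a)}.$$

The last term is absent when $\chi_a=0$. Each $b$ is chosen at most $Q$ times, and $cQ^4\ge4Q^3$. Therefore

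$$\mathcal L(U)\ge\mathcal L_0+t_0Q\sum_a|t_a-\chi_a|-N,\qquad\mathcal L_0:=NQ^{10}(d_0+1)\psi_*+t_0Q\sum_a\chi_a. \tag{15}$$

**5°. A classifier that nearly attains it.** Take $U_0=0$ and $U_l=t_0W_l$, where

$$W_b=(-1,-b,0;\ 1-Qr,\ Q\iota(b)),\qquad W_a=(Qr-\chi_a,\ 0,\ Q\iota(a);\ -2Qr,\ 0).$$

For $x\in\mathcal P_b$, we have $\langle W_b,x\rangle=1$ and $\langle W_l,x\rangle\le-Q$ for all $l\notin\{0,b\}$. Each example of the first kind thus exceeds its two-class loss by at most $ke^{-t_0Q}$. The total excess is at most $1$.

We also have $\max_l\langle W_l,x_a\rangle=\langle W_a,x_a\rangle=\chi_a$. By (14), this classifier has total loss at most $\mathcal L_0+O(Nr)$.

**6°. Conclusion.** Run the training algorithm with accuracy $\varepsilon=N/n$ on a ball containing the classifier of step 5°. By (15), its output satisfies

$$\sum_a|t_a-\chi_a|=O(Nr/Q).$$

Thresholding $t_a$ at $1/2$ gives the bits required in step 2°.

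It remains to check the parameters. Dividing the features by $dQ$, and multiplying the weights by $dQ$, ensures $\|x_i\|_q\le1$. We have $d=O(Q)$, $k\le2N+1$ and $n=O(NQ^{11})$. The radius $R=2dQ^2r(dk)^{1/p}$ suffices. Thus $m^{p/2}=N^{1+O(\gamma)}$, and each call takes time $N^{2-\zeta+O(\gamma)}$. There are $O(r^2)$ calls. For small enough $\gamma$, the total time is $N^{2-\zeta'}\mathsf D^{O(1)}$ with $\zeta'>0$. ∎
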